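\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}[1]{\tilde{O}\left(#1\right)}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Large Must a Decision Tree Built from a Data Stream Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a decision tree has to be if it is built in $m^\beta$ space from an arbitrary stream of $m$ examples and must compete with the best tree with $s$ leaves. Let $\frac1{w+1}<\beta<\frac1w$ for an integer $w\ge1$. We ignore running time, and in the space and the number of passes we ignore factors polynomial in $s$, $\log m$, and the length of an example.

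We show that $s^{2w+1}$ leaves suffice for a constant-factor approximation, and that any finite factor requires $s^{2w+1-o(1)}$ leaves, even on noise-free data. For misclassification and every $R\ge 2w+1$, the optimal approximation ratio with $s^R$ leaves is the value of an explicit voting game. For instance, if $\frac12<\beta<1$, then $s^3$ leaves give ratio $9/8+\epsilon$, while going below $9/8$ takes $s^{5-o(1)}$ leaves. For misclassification, squared error, and Gini impurity, a fixed ratio $1+\epsilon$ takes $s^{(1+o(1))\max\{2,1+1/\epsilon\}/\beta}$ leaves as $\beta\to0$. These lower bounds are unconditional and use $m^\eta$ binary attributes, for any fixed $\eta>0$. We also obtain an exponential separation between single trees and forests for algorithms with polynomial space and passes.
\end{abstract}

\section{Introduction}

Decision trees are a standard model for tabular data \cite{BFOS84}. A single tree is useful largely because it is small enough to be read and checked. When the training data does not fit in memory, the tree has to be constructed from a stream \cite{DH00}.

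Pham, Ta, and Vu \cite{PTV} studied this task without the i.i.d.\ assumption. Among other results, they showed that a few passes and sublinear space suffice to find one split whose loss is within a factor $1+\epsilon$ of the best split. A deeper tree can be grown by repeating their algorithm, but good splits need not add up to a good tree. We ask for the same multiplicative guarantee for the \emph{whole tree}.

It turns out that such a guarantee is possible in sublinear space only if the output may be larger than the tree it competes with. We determine by how much.

\paragraph{Construct a near-optimal tree.}
The stream consists of at most $m$ examples $(x_i,y_i)$ in arbitrary order, where $x_i\in[N]^d$ and $[N]=\{1,\ldots,N\}$. Each internal node of a tree compares one attribute with a threshold, and each leaf holds a prediction. For \emph{classification}, labels and predictions lie in $\{0,1\}$. For \emph{regression}, labels lie in $\{0,1,\ldots,M\}$ and predictions are real. In both cases let
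\[
\ell_i(T):=(T(x_i)-y_i)^2,\qquad L(T):=\sum_i\ell_i(T),\qquad \opt:=\min_{T\text{ has at most }s\text{ leaves}}L(T).
\]
For classification, $L(T)$ is the number of misclassified examples. An $\alpha$-approximation is a tree $T$, possibly with more than $s$ leaves, such that $L(T)\le\alpha\opt$.

The algorithm knows $m,d,N,M,s$, and its running time is not restricted. Its output must be determined by its final memory state, but it need not be stored node by node.

The answer is expressed through a voting game. Let $w\ge1$ and $R\ge2w+1$ be integers. A \emph{rule} is a function $\phi:\{0,\ldots,R\}\to[0,1]$ such that
\[
\phi(e)=0\ \text{ for } e\le w,\qquad \phi(e)+\phi(R-e)=1\ \text{ for all } e.
\]
One should read $\phi(e)$ as the probability of a wrong decision when $e$ out of $R$ voters are wrong. Define
\[
g_\phi(p):=\E\,\phi(\Bin(R,p)),\qquad \rho(\phi):=\sup_{0<p\le1}\frac{g_\phi(p)}{p},\qquad \rho_{R,w}:=\min_\phi\rho(\phi).
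\]
Let $\bar\rho_{R,w}$ be the same minimum over nondecreasing rules, and let
\[
\lambda_{R,w}:=\max_{0<p\le1}\frac{\prob{\Bin(R,p)\ge R-w}}{p}.
\]
Every rule equals $1$ for $e\ge R-w$. The nondecreasing rule that is linear between $w$ and $R-w$ satisfies $\phi(e)\le e/(R-w)$. Hence
\begin{equation}\label{eq:chain}
\lambda_{R,w}\le\rho_{R,w}\le\bar\rho_{R,w}\le\frac{R}{R-w}<2.
\end{equation}
If $R=2w+1$, then majority is the only rule and the first three quantities are equal. For $w=1$ and $R\in\{3,4\}$ the rule is unique and $g_\phi(p)=3p^2-2p^3$, so $\rho_{3,1}=\rho_{4,1}=9/8$.

\begin{theorem}[Main Result 1]\label{thm:upper}
Let $w\ge1$ and $R\ge2w+1$ be integers and let $\epsilon\in(0,1)$. The following algorithms exist and succeed with high probability.
\begin{enumerate}
\item For classification, a $\poly(R/\epsilon)$-pass algorithm that uses $\tO{sd\,m^{1/(w+1)}}\cdot\poly(R/\epsilon)$ space. It outputs a $(\rho_{R,w}+\epsilon)$-approximation with at most $s^R$ leaves.
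\item For regression, an algorithm with the same resources that outputs a $(\bar\rho_{R,w}+\epsilon)$-approximation with at most $s^R$ leaves.
\item For both problems, a $(4w+3)$-pass algorithm that uses $\tO{sd\,m^{1/(w+1)}}\cdot\poly(w/\epsilon)$ space. It outputs a $(1+\epsilon)$-approximation with $s^{O(w/\epsilon)}$ leaves.
\end{enumerate}
\end{theorem}

\paragraph{Lower bounds on the size of the tree.}
Our central result is that the ratio in the first algorithm cannot be improved. This remains so if the space grows from $m^{1/(w+1)}$ to almost $m^{1/w}$ and, at the same time, the size grows from $s^R$ to almost $s^{R+1}$. Nothing is assumed about how the algorithm forms its tree.

\begin{theorem}[Main Result 2]\label{thm:lower}
Fix integers $w\ge1$ and $R\ge2w$ and reals $\alpha\ge1$ and $\eta>0$. Consider any of the following cases:
\begin{enumerate}
\item $R=2w$, for classification or regression, even under the promise $\opt=0$;
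\item $R>2w$ and $\alpha<\rho_{R,w}$, for classification;
\item $R>2w$ and $\alpha<\lambda_{R,w}$, for regression.
\end{enumerate}
There is a constant $C$ such that the following holds whenever $s\ge C$, $m\ge s^C$, and $d\ge m^\eta$, even for binary attributes and labels. If a $P$-pass algorithm with $S$ bits of space outputs, with probability at least $2/3$, an $\alpha$-approximation with at most $s^{R+1}/(\log s)^C$ leaves, then
\[
P\cdot S\ge \frac{m^{1/w}}{(s\log m)^C}.
\]
\end{theorem}

\paragraph{The optimal size.}
Call an algorithm \emph{$\beta$-bounded} if it makes $\poly(s,d,\log(mNM))$ passes and uses $m^\beta\cdot\poly(s,d,\log(mNM))$ space. Let $\kappa(\beta,\alpha)$ be the infimum of all $\kappa$ such that some $\beta$-bounded algorithm outputs an $\alpha$-approximation with $O(s^\kappa)$ leaves with probability at least $2/3$.

\begin{theorem}[Main Result 3]\label{thm:law}
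Let $\beta\in(0,1)$, where $1/\beta$ is not an integer, and let $w=\lfloor1/\beta\rfloor$.
\begin{enumerate}
\item For classification, if $\alpha>1$ is not one of the numbers $\rho_{R,w}$, then
\[
\kappa(\beta,\alpha)=\min\{R\ge2w+1:\rho_{R,w}<\alpha\}.
\]
\item For classification and regression, $\kappa(\beta,\alpha)=2w+1$ for all $\alpha\ge2$. For every fixed $\epsilon>0$,
\[
\kappa(\beta,1+\epsilon)=(1+o(1))\,\frac{\max\{2,\,1+1/\epsilon\}}{\beta}\qquad\text{as }\beta\to0.
\]
\end{enumerate}
\end{theorem}

Figure \ref{fig:summary} lists some consequences. We do not determine the exact ratio for regression when $R>2w+1$, the behavior at integer $1/\beta$, or the trade-off for a constant number of attributes.

\begin{figure}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Problem & Space $m^\beta$ & No.\ of leaves & Optimal ratio\\
\hline
Both & $1/2<\beta<1$ & $s^{3-\delta}$ & no finite ratio\\
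Both & $1/2<\beta<1$ & $s^{3}$ to $s^{4-\delta}$ & $9/8$\\
Classification & $1/2<\beta<1$ & $s^{4}$ to $s^{5-\delta}$ & $9/8$\\
\hline
Both & $1/3<\beta<1/2$ & $s^{5-\delta}$ & no finite ratio\\
Both & $1/3<\beta<1/2$ & $s^{5}$ to $s^{6-\delta}$ & $1.197\ldots$\\
\hline
Both & $1/(w+1)<\beta<1/w$ & $s^{2w+1-\delta}$ & no finite ratio\\
Classification & $1/(w+1)<\beta<1/w$ & $s^{R}$ to $s^{R+1-\delta}$, $R>2w$ & $\rho_{R,w}$\\
\hline
\end{tabular}
\caption{The infimum of the ratios attained by $\beta$-bounded algorithms for large $s$. Here $\delta\in(0,1)$ is any constant, and ``Both'' means classification and regression.}
\label{fig:summary}
\end{figure}

\paragraph{Forests and the number of passes.}
With no factor $m^\beta$ in the space, the loss in size becomes exponential for a single tree, but not for a forest. We also show that the number of passes in Theorem \ref{thm:upper} (3) is optimal up to a constant factor.

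\begin{theorem}[Main Result 4]\label{thm:extra}
Consider classification under the promise $\opt=0$, with success probability $2/3$.
\begin{enumerate}
\item For every constant $a\ge 1$ there is $c>0$ such that, for all large $s$, the following holds with $d=s^2$ binary attributes and some $m\in[2^{s^c},2^s]$. No algorithm with at most $s^a$ passes and $s^a$ space finds an error-free tree with at most $m^c$ leaves. However, $\poly(s)$ passes and space, with an absolute exponent, suffice to find an error-free majority vote of $O(\log m)$ trees with $s$ leaves each.
\item Fix $P\ge1$, and let $d=2P+2$, $s=4P+5$, and $N\ge m^{1/(P+1)}$. Any $P$-pass algorithm that finds an error-free classifier, of any form, needs $\Omega(m^{1/(P+1)})$ space.
\end{enumerate}
\end{theorem}

\paragraph{Extending to Gini impurity.}
For binary labels, the weighted Gini impurity of a tree is twice its mean squared error when each leaf predicts its mean label (see \cite{TV26}). Our regression bounds therefore hold for Gini impurity too. For the algorithms, replacing predictions by means only lowers the error. For Theorem \ref{thm:lower}, one more pass with two counters per leaf computes the means, and this cost is absorbed by $C$.

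\paragraph{Related work and comparison to our results.}
Domingos and Hulten \cite{DH00} grow trees from i.i.d.\ streams. For arbitrary streams, Pham, Ta, and Vu \cite{PTV} give additive and multiplicative approximations for one split, and Ta and Vu \cite{TV26} give nearly tight one-pass bounds for the additive version. Coresets for whole trees are known when the data is a signal on a full grid \cite{JSNF21}. In general, a uniform sample gives an additive guarantee, which is weak when $\opt$ is much smaller than $m$.

The closest algorithms come from distributed and multi-pass boosting. It yields accurate votes of many hypotheses on noise-free data \cite{BBFM12,DPSV12,CPP22} and constant-factor approximations under noise \cite{BBFM12,CBC16}. Ratio exactly $1$ requires $\Omega(\opt)$ communication \cite{KLMY19,FMM22}. The case $\opt=0$ of Theorem \ref{thm:upper} (1) is essentially boosting, and the polynomial $3p^2-2p^3$ is familiar from Schapire's majority of three \cite{Sch90}. Our sampling follows Clarkson's reweighting \cite{Cla95}, with the large steps used by Assadi, Karpov, and Zhang \cite{AKZ19}; see also \cite{Ass24}. What we add is the optimal ratio under noise, the extension to regression, and a number of passes independent of $\epsilon$.

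The closest lower bounds are those of Kane et al.\ \cite{KLMY19} and Chen, Papadimitriou, and Peng \cite{CPP22}. They show that for certain classes it is expensive to output a member of the class itself. Theorem \ref{thm:lower} concerns decision trees, allows a much larger output, and locates the size at which the problem becomes easy. Its set of clean examples is in the spirit of approximate fingerprints, which rule out efficient learning of trees from equivalence queries alone \cite{Ang90,LR96}. Replacing a bit by a parity to force large trees is a standard device, used for example in the conditional running-time lower bounds of \cite{KST23}. To our knowledge, no earlier work determines the size of a near-optimal tree as a function of the available memory.

\paragraph{Preliminaries and notation.}
Space is measured in bits, and $\tilde O$ hides factors polynomial in $\log(mdNM)$. High probability means $1-O(1/m)$. We write $t^+=\max\{t,0\}$. We often use the fact that any function of the outputs of $R$ trees with $s$ leaves is computed by one tree with at most $s^R$ leaves: attach a copy of the next tree to every leaf of the previous one.

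\paragraph{Paper organization.}
Section \ref{sec:upper} gives the algorithms. Section \ref{sec:lower} proves the lower bounds and derives Theorem \ref{thm:law}. Appendix \ref{sec:omitted} contains the proof of Theorem \ref{thm:extra}.

\section{Construct a Near-Optimal Tree in Data Streams}\label{sec:upper}

Let $\gamma\le1/5$ be a sufficiently small constant multiple of $\epsilon$. We assume $m\ge1/\gamma$, since otherwise we can store the stream.

Let $H$ be the set of trees with at most $s$ leaves. For regression, we restrict their predictions to multiples of $1/m$ in $[0,M]$. Then $\ln|H|=\tO{s}$. Let $h^\star$ be the best tree in $H$ and let $L^\star=L(h^\star)$. Rounding the leaf means of an optimal regression tree adds at most $1/(4m)$ to its loss, and it adds nothing if $\opt=0$. Since labels are integers, $\opt>0$ implies $\opt\ge1/2$. Thus $L^\star\le(1+\gamma)\opt$.

We run all guesses $z=2^j/m^3\le 2mM^2$, $j\ge0$, in parallel (with $M=1$ for classification). Each guess proposes a few trees. A final pass computes their losses, and we return the best one. The \emph{correct} guess is the smallest $z\ge L^\star$. To obtain ratio $\rho+\epsilon$ with $\rho\le2$, it suffices that the correct guess proposes a tree $T$, with predictions on the same grid, such that
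\begin{equation}\label{eq:goal}
L(T)\le\rho L^\star+O(\gamma z).
\end{equation}
Indeed, all losses are multiples of $1/m^2$. If $L^\star>0$, then $z<2L^\star$. If $L^\star=0$, then $z=1/m^3$ and \eqref{eq:goal} forces $L(T)=0$.

\paragraph{Sampling in rounds.}
A sample cannot detect a large loss on an example that is rarely sampled. We therefore cap the loss of each example in proportion to its sampling probability. Whenever a chosen tree exceeds the cap, we raise that probability by a large factor. This can happen to an example at most $w$ times.

For a number of rounds $J$, set
\[
\Delta=\lceil m^{1/(w+1)}\rceil,\qquad \Lambda=\frac3\gamma\ln|H|+\ln(2Jm^2),\qquad \tau=\frac{\gamma^2z}{3\Lambda},\qquad W=\Delta\left(1+\frac{27J\Lambda}{\gamma^3}\right).
\]
If example $i$ currently has sampling probability $q_i$, its \emph{capped loss} is
\[
\tilde\ell_i(h):=\begin{cases}\min\{\ell_i(h),\tau q_i\}&\text{if }q_i<1,\\ \ell_i(h)&\text{if }q_i=1.\end{cases}
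\]
For nonempty $F\subseteq H$, let $\ell_i(F)$ and $\tilde\ell_i(F)$ denote the minimum over $h\in F$. Define
\[
\tilde L(F):=\sum_i\tilde\ell_i(F),\qquad \hat L(F):=\sum_{i\text{ sampled}}\frac{\tilde\ell_i(F)}{q_i}.
\]

\begin{algorithm}[H]
\caption{$J$ rounds of sampling for a guess $z$.}\label{alg:rounds}
Initially $q_i=\Delta^{-w}$ for every example $i$.\\
\For{$t=1,\ldots,J$}{
In one pass, sample each example $i$ independently with probability $q_i$. Abandon the guess if more than $2W$ examples are sampled.\\
Let $h_t\in H$ minimize $\hat L$. Abandon the guess if $\hat L(h_t)>2z$.\\
$F_t\leftarrow\{h_t\}$.\\
\While{some $h\in H$ has $\hat L(h)\le2z$ and $\hat L(F_t\cup\{h\})<\hat L(F_t)-\gamma z$}{
$F_t\leftarrow F_t\cup\{h\}$.}
\emph{Promote} each $i$ with $\tilde\ell_i(h)<\ell_i(h)$ for some $h\in F_t$, by setting $q_i\leftarrow\Delta q_i$.
}
\end{algorithm}

The inner loop runs fewer than $2/\gamma$ times, so $|F_t|+1\le3/\gamma$. The values $q_i$ are not stored. When an example arrives, we recompute its $q_i$ from $F_1,\ldots,F_{t-1}$. The space is thus $\tO{sd\,\Delta}\cdot\poly(Jw/\gamma)$.

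\begin{lemma}\label{lem:rounds}
Let $G_t$ be the set of examples not promoted in round $t$. Every example lies in $G_t$ for all but at most $w$ rounds. With high probability, the correct guess is not abandoned and every round $t$ satisfies:
\begin{enumerate}
\item[(a)] $\sum_{i\in G_t}\ell_i(h_t)\le L^\star+5\gamma z$;
\item[(b)] $\sum_{i\in G_t}\ell_i(h)\le3z$ for every $h\in F_t$;
\item[(c)] $\sum_{i\in G_t}(\ell_i(F_t)-\ell_i(h^\star))^+\le9\gamma z$.
\end{enumerate}
\end{lemma}

\begin{proof}
After $w$ promotions we have $q_i=1$, and the loss of $i$ is no longer capped. This proves the first claim.

Fix a round and condition on the earlier rounds. The random terms of $\hat L(F)$ are independent and lie in $[0,\tau]$, and their total variance is at most $\tau\tilde L(F)$. By Bernstein's inequality,
\begin{equation}\label{eq:conc}
|\hat L(F)-\tilde L(F)|\le\gamma(\tilde L(F)+z)
\end{equation}
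fails with probability at most $2e^{-\gamma^2z/(3\tau)}=2e^{-\Lambda}$. By a union bound, with probability $1-1/m^2$ it holds in all rounds for all $F$ with $|F|\le3/\gamma$. Assume that it does.

We have $\hat L(h_t)\le\hat L(h^\star)\le L^\star+2\gamma z\le2z$. Therefore
\[
\tilde L(h_t)\le\frac{L^\star+3\gamma z}{1-\gamma}\le L^\star+5\gamma z,\qquad \tilde L(h)\le\frac{(2+\gamma)z}{1-\gamma}\le3z\quad\text{for }h\in F_t.
\]
On $G_t$, the capped and true losses of the trees in $F_t$ agree. This gives (a) and (b).

When the inner loop stops, $\hat L(F_t)-\hat L(F_t\cup\{h^\star\})\le\gamma z$. By \eqref{eq:conc}, each of these two estimates has error at most $4\gamma z$. Hence
\[
\sum_i\left(\tilde\ell_i(F_t)-\tilde\ell_i(F_t\cup\{h^\star\})\right)\le9\gamma z.
\]
All terms are nonnegative, and the term of $i\in G_t$ equals $(\ell_i(F_t)-\ell_i(h^\star))^+$. This gives (c).

It remains to bound the sample size. Initially $\sum_iq_i\le m\Delta^{-w}\le\Delta$. An example promoted in round $t$ has $\tau q_i=\tilde\ell_i(h)$ for some $h\in F_t$. So the probabilities of these examples, before promotion, sum to at most
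\[
\sum_{h\in F_t}\frac{\tilde L(h)}{\tau}\le\frac{9z}{\gamma\tau}=\frac{27\Lambda}{\gamma^3}.
\]
Thus $\sum_iq_i\le W$ at the start of any round that is preceded only by rounds satisfying \eqref{eq:conc}. By the Chernoff bound, such a round samples more than $2W$ examples with probability at most $e^{-W/3}\le1/(Jm^2)$.
\end{proof}

\paragraph{Approximation with $s^R$ leaves.}
We take $J=\lceil R^4/\gamma^2\rceil$ and let $R$ random trees among $h_1,\ldots,h_J$ vote. Lemma \ref{lem:rounds} accounts for all but $w$ of the errors on each example. The next lemma shows that a rule does not pay for these $w$ errors.

\begin{lemma}\label{lem:vote}
Let $\phi$ be a rule, let $A\subseteq[J]$, and let $I$ be a uniformly random $R$-subset of $[J]$. Then
\[
\E\,\phi(|A\cap I|)\le\frac{\rho(\phi)}{(1-\gamma)^2}\cdot\frac{(|A|-w)^+}{J}.
\]
\end{lemma}

\begin{proof}
Let $e=|A|$. If $e\le w$, the left side is $0$, so assume $e\ge w+1$. With probability at least $1-R^2/J\ge1-\gamma$, $R$ independent uniform draws from $[J]$ are distinct. Hence the left side is at most $g_\phi(e/J)/(1-\gamma)$.

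If $e\ge w/\gamma$, then $g_\phi(e/J)\le\rho(\phi)e/J\le\rho(\phi)(e-w)/((1-\gamma)J)$. If $e<w/\gamma$, we use $\phi(0)=\phi(1)=0$ to get
\[
g_\phi(e/J)\le\left(\frac{Re}{J}\right)^2\le\frac{R^2w^2}{\gamma^2J^2}\le\frac1J\le\frac{e-w}{J}.
\]
This suffices because $\rho(\phi)\ge g_\phi(1)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} (1)]
Let $\phi$ attain $\rho_{R,w}$. Draw $I$ as in Lemma \ref{lem:vote}, and independently draw $U$ uniformly from $(0,1)$. Define $T(x)=1$ if $U<\phi(\sum_{t\in I}h_t(x))$, and $T(x)=0$ otherwise. Once $I$ and $U$ are fixed, $T$ is a tree with at most $s^R$ leaves.

Suppose that $e$ of the selected trees misclassify example $i$. Over the choice of $U$, the tree $T$ errs with probability $\phi(e)$ if $y_i=0$, and with probability $1-\phi(R-e)=\phi(e)$ if $y_i=1$. Apply Lemma \ref{lem:vote} to $A=\{t:h_t(x_i)\ne y_i\}$. Since $i\notin G_t$ for at most $w$ rounds,
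\begin{equation}\label{eq:point}
\E\,\ell_i(T)\le\frac{\rho(\phi)}{(1-\gamma)^2J}\sum_{t:\,i\in G_t}\ell_i(h_t).
\end{equation}
Summing over $i$ and using Lemma \ref{lem:rounds} (a) gives $\E L(T)\le\rho(\phi)L^\star+O(\gamma z)$.

By Markov's inequality, $L(T)\le(1+\gamma)\E L(T)$ with probability at least $\gamma/2$. Each guess proposes $\lceil(4/\gamma)\ln m\rceil$ independent copies of $T$. With high probability, one copy for the correct guess satisfies \eqref{eq:goal}. A copy is stored as the set $I$ and a table of $R+1$ bits. The algorithm makes $J+1$ passes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} (2)]
Let $\phi$ be a nondecreasing rule that attains $\bar\rho_{R,w}$. Draw $I$ as before, and independently draw $j\in[R]$ with $\prob{j\le e}=\phi(e)$. Let $T(x)$ be the $j$th largest of the values $h_t(x)$, $t\in I$. It suffices to prove \eqref{eq:point}, since the rest of the argument is unchanged.

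Fix $i$ and $v>0$. Let $A^+=\{t:h_t(x_i)>y_i+v\}$ and $A^-=\{t:h_t(x_i)<y_i-v\}$. Given $I$, the event $T(x_i)>y_i+v$ means $j\le|A^+\cap I|$ and has probability $\phi(|A^+\cap I|)$. The event $T(x_i)<y_i-v$ means $j>R-|A^-\cap I|$ and has probability $\phi(|A^-\cap I|)$. Moreover,
\[
(|A^+|-w)^++(|A^-|-w)^+\le(|A^+\cup A^-|-w)^+\le|\{t\in A^+\cup A^-:i\in G_t\}|.
\]
Lemma \ref{lem:vote} now gives
\[
\prob{|T(x_i)-y_i|>v}\le\frac{\rho(\phi)}{(1-\gamma)^2J}\,\bigl|\{t:i\in G_t,\ |h_t(x_i)-y_i|>v\}\bigr|.
\]
Multiplying by $2v$ and integrating over $v>0$ yields \eqref{eq:point}.
\end{proof}

\paragraph{Approximation in $4w+3$ passes.}
So far we have used only one tree from each round. We now use all of $F_t$ to confine the prediction at each point to an interval. The intervals are wide enough that clipping $h^\star$ to them costs little. They are also narrow enough that one sample estimates the losses of all clipped trees.

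\begin{proof}[Proof of Theorem \ref{thm:upper} (3)]
Run Algorithm \ref{alg:rounds} with $J=4w+1$. Let $\lo_t(x)$ and $\hi_t(x)$ be the minimum and maximum of $h(x)$ over $h\in F_t$. Let $\lo(x)\le\hi(x)$ be their medians over $t\in[J]$. For $h\in H$, let $\bar h(x)$ be the point of $[\lo(x),\hi(x)]$ nearest to $h(x)$. The function $\bar h$ depends on at most $3J/\gamma+1$ trees, so it is a tree with $s^{O(w/\epsilon)}$ leaves. Each of its predictions is a prediction of a tree in $H$.

We first claim that every example satisfies
\begin{equation}\label{eq:clip}
\ell_i(\bar h^\star)\le\ell_i(h^\star)+\frac1{w+1}\sum_{t:\,i\in G_t}(\ell_i(F_t)-\ell_i(h^\star))^+.
\end{equation}
This is clear if $h^\star(x_i)$ is not clipped. By symmetry, assume $h^\star(x_i)>\hi(x_i)$. If $y_i\le\hi(x_i)$, clipping does not increase the loss. Otherwise, at least $2w+1$ rounds have $\hi_t(x_i)\le\hi(x_i)<y_i$, and in these rounds $\ell_i(F_t)\ge\ell_i(\bar h^\star)$. At least $w+1$ of them have $i\in G_t$, which proves \eqref{eq:clip}. Summing over $i$ and using Lemma \ref{lem:rounds} (c), we get
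\[
L(\bar h^\star)\le L^\star+\frac{4w+1}{w+1}\cdot9\gamma z\le L^\star+36\gamma z.
\]

Next, let $u_i=\max\{\ell_i(\lo),\ell_i(\hi)\}$. By convexity, $\ell_i(\bar h)\le u_i$ for every $h\in H$. At most $w$ rounds promote $i$, so the median $\hi(x_i)$ lies between $\hi_t(x_i)$ and $\hi_{t'}(x_i)$ for some rounds with $i\in G_t\cap G_{t'}$. The same holds for $\lo$. By convexity and Lemma \ref{lem:rounds} (b),
\[
\sum_iu_i\le\sum_t\sum_{h\in F_t}\sum_{i\in G_t}\ell_i(h)\le\frac{9Jz}{\gamma}\le\tau W.
\]

In one more pass, sample example $i$ with probability $\min\{1,u_i/\tau\}$, again abandoning the guess if more than $2W$ examples are sampled. Weight each sampled example by the inverse of its probability. As in \eqref{eq:conc}, with high probability this estimates every $L(\bar h)$ within $\gamma(L(\bar h)+z)$. The guess proposes the $\bar h$ with the smallest estimate, which satisfies
\[
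L(\bar h)\le\frac{(1+\gamma)L(\bar h^\star)+2\gamma z}{1-\gamma}\le L^\star+O(\gamma z).
\]
This is \eqref{eq:goal} with $\rho=1$. Including the final pass, we make $4w+3$ passes.
\end{proof}

\section{Lower Bounds on the Size of the Tree}\label{sec:lower}

We reduce from multi-party set disjointness. Each of $t$ players holds a subset of a universe of size $K$, and they communicate on a shared blackboard. Either their sets are pairwise disjoint, or all the sets share one element and are otherwise disjoint.

\begin{theorem}[\cite{Gro09,Jay09}]\label{thm:disj}
Any randomized protocol that distinguishes these two cases with error at most $1/3$ communicates $\Omega(K/t)$ bits.
\end{theorem}

The universe will be a family of $K$ candidate trees. We construct about $K^w$ \emph{clean} examples, each misclassified by at most $w$ candidates. We then show that any small tree that fits all clean examples behaves like a rule applied to $R$ votes.

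The main difficulty is to do this with far fewer than $K$ attributes. Each candidate will follow a pointer, which is cheap to read, to a bit that is expensive to read. The pointers are tuples of colors. In a clean example, the wrong bits are addressed by rare colors, so almost no candidate reaches them. A small tree cannot tell which colors are rare, because it is unlikely to see any color twice.

\subsection{The hard examples}

The parameters are integers $w\ge1$, $R\ge2w$, $k,n\ge1$, and $r\ge2$, and a real $\gamma\in(0,1/4]$. Set
\[
D=(R+1)r-1,\qquad B=\gamma\,2^{(R+1)(r-1)}=\gamma\,2^{D-R},
\]
and let $Q$ be the smallest power of two that is at least $D^2/\gamma$. Note that $Q\ge4w^2$.

\paragraph{Attributes and candidates.}
There are $d_0=kn\log_2Q+rQ^k$ binary attributes, of two kinds.
\begin{itemize}
\item Each \emph{slot} $(i,v)\in[k]\times[n]$ has $\log_2Q$ bits, which encode a \emph{color} $\chi(i,v)\in[Q]$.
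\item Each address $a\in[Q]^k$ has a \emph{cell} of $r$ bits. The \emph{value} of the cell is their parity.
\end{itemize}
For $c\in[n]^k$, the \emph{candidate} $f_c$ reads the address $(\chi(1,c_1),\ldots,\chi(k,c_k))$ and outputs the value of that cell. It is a tree with $Q^k2^r$ leaves.

Any attributes beyond the first $d_0$ are constant. After pruning, we may therefore assume that a tree queries only these $d_0$ bits and never repeats a query along a path.

\paragraph{Clean examples.}
A \emph{view} is an assignment to at most $D$ attributes. It \emph{touches} a slot if it fixes one of its bits, and it \emph{completes} a cell if it fixes all $r$ bits. For $y\in\{0,1\}$, a view is \emph{$y$-admissible} if the touched slots can be given pairwise distinct colors that agree with the view, and at most $w$ completed cells have value $1-y$.

\begin{lemma}\label{lem:clean}
There is a set $X$ of $O(w(nQ)^{kw}4^DD\log d_0)$ examples with the following properties.
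\begin{enumerate}
\item[(a)] Each example in $X$ is misclassified by at most $w$ candidates.
\item[(b)] Every $y$-admissible view agrees with some example in $X$ that has label $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw a random example as follows. Choose a label $y$, a number $e\in\{0,\ldots,w\}$, addresses $a^1,\ldots,a^e\in[Q]^k$, and indices $c^1,\ldots,c^e\in[n]^k$, all uniformly. Give the cells $a^1,\ldots,a^e$ the value $1-y$ and all other cells the value $y$. Choose the bits of each cell uniformly subject to its value. Independently give each slot $(i,v)$ a uniform color from
\[
[Q]\setminus\{a^j_i:\ j\in[e],\ c^j_i\ne v\}.
\]
If $f_c$ errs, then it reads some address $a^j$. So $\chi(i,c_i)=a^j_i$ for all $i$, which forces $c=c^j$. Thus every possible outcome satisfies (a).

Now fix a $y$-admissible view $\sigma$, together with distinct colors $\chi_0$ for its touched slots that agree with $\sigma$. Let $a^1,\ldots,a^e$ be the completed cells of value $1-y$. Let $c^j_i$ be the unique $v$ such that $(i,v)$ is touched and $\chi_0(i,v)=a^j_i$, or $c^j_i=1$ if there is no such $v$. The random example makes exactly these choices of $y,e,a^j,c^j$ with probability at least $1/(2(w+1)(nQ)^{kw})$.

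Condition on these choices. The cells and slots are then independent. We claim that a cell or slot in which $\sigma$ fixes $u\ge1$ bits agrees with $\sigma$ with probability at least $4^{-u}$. For a cell the probability is at least $2^{-u}$, because every completed cell has been given the right value.

For a slot $(i,v)$, there are $Q/2^u$ colors that agree with $\sigma$, and at most $w$ of them are excluded. The color $\chi_0(i,v)$ is not excluded, since $\chi_0(i,v)=a^j_i$ implies $c^j_i=v$. We consider two cases.
\begin{itemize}
\item Case 1: $Q/2^u\ge2w$. The probability is at least $2^{-u-1}\ge4^{-u}$.
\item Case 2: $Q/2^u<2w$. Then $2^u>Q/(2w)\ge\sqrt Q$, and the probability is at least $1/Q>4^{-u}$.
\end{itemize}
Hence the example has label $y$ and agrees with $\sigma$ with probability at least
\[
p_0=\frac{1}{2(w+1)(nQ)^{kw}4^D}.
\]
There are at most $2(2d_0+1)^D$ pairs $(\sigma,y)$. By a union bound, $O(D\log d_0/p_0)$ independent examples satisfy (b) with positive probability.
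\end{proof}

\paragraph{Noisy examples.}
For $p\in[0,1]$, define a distribution $\nu_p$ as follows. The label $y$ and all colors are uniform and independent. Each cell independently has value $1-y$ with probability $p$ and value $y$ otherwise, and its bits are uniform subject to this value. Every candidate errs with probability $p$ under $\nu_p$.

We say that a tree $T$ \emph{fits} $(x,y)$ if $|T(x)-y|<\gamma$, and that it \emph{flips} $(x,y)$ if $|T(x)-(1-y)|<\gamma$. For a classification tree, these just mean being right and being wrong. The next lemma is the key step of the lower bound.

\begin{lemma}\label{lem:small}
Suppose that a tree $T$ with at most $B$ leaves fits every example in $X$. Then $R>2w$, and the following hold.
\begin{enumerate}
\item[(a)] For all $p$, the tree flips an example from $\nu_p$ with probability at least $(1-2\gamma)\prob{\Bin(R,p)\ge R-w}$.
\item[(b)] If $T$ is a classification tree, there is a rule $\phi$ such that, for all $p$, this probability is at least $(1-2\gamma)g_\phi(p)$.
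\end{enumerate}
\end{lemma}

\begin{proof}
For $b\in\{0,1\}^R$, define a random \emph{$b$-walk} in $T$. Draw $\omega\in\{0,1\}^{d_0}$ uniformly, and descend from the root until reaching a leaf or making $D$ queries. Answer the queries according to $\omega$, with one exception. When a query completes a cell, and this is the $j$th cell completed, answer so that its value is $b_j$. Since $D<(R+1)r$, at most $R$ cells are completed.

Call the walk \emph{good} if it ends at a leaf and the touched slots have distinct colors in $\omega$. A fixed node at depth $D$ is reached with probability at most $2^{-(D-R)}$, because at least $D-R$ answers on its path are fresh uniform bits. There are at most $B$ such nodes, so the walk fails to end at a leaf with probability at most $\gamma$. When a slot is first touched, its color is uniform and independent of the earlier answers and of the colors of previously touched slots. So two touched slots share a color with probability at most $D^2/Q\le\gamma$. Therefore, for every fixed $b$, the walk is good with probability at least $1-2\gamma>0$.

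If the walk is good and at most $w$ entries of $b$ differ from $y'\in\{0,1\}$, then its path is a $y'$-admissible view. By Lemma \ref{lem:clean} (b), an example of $X$ with label $y'$ reaches the same leaf. Thus
\begin{equation}\label{eq:forced}
|\{j:b_j\ne y'\}|\le w\quad\Longrightarrow\quad\text{every good $b$-walk ends at a prediction within $\gamma$ of $y'$.}
\end{equation}
If $R=2w$, take $b$ with exactly $w$ ones. Then \eqref{eq:forced} applies to both values of $y'$, which is impossible. So $R>2w$.

Under $\nu_p$ and given $y$, the cell values are i.i.d., and any $r-1$ bits of a cell are uniform and independent of its value. Hence the first $D$ steps of $T$ on such an example are distributed as a $b$-walk, where each $b_j$ independently equals $1-y$ with probability $p$. Part (a) follows from \eqref{eq:forced} with $y'=1-y$.

For (b), consider the probability that a $b$-walk ends at prediction $1$, conditioned on being good. Let $\psi(e)$ be its average over all $b$ with exactly $e$ ones. By \eqref{eq:forced}, $\psi(e)=0$ for $e\le w$ and $\psi(e)=1$ for $e\ge R-w$. Hence
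\[
\phi(e):=\frac{\psi(e)+1-\psi(R-e)}{2}
\]
is a rule. Suppose that exactly $e$ entries of $b$ differ from $y$. Then $T$ errs with probability at least $(1-2\gamma)\psi(e)$ if $y=0$, and at least $(1-2\gamma)(1-\psi(R-e))$ if $y=1$. Averaging over $y$ and over $e\sim\Bin(R,p)$ proves (b).
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first carry out the reduction for any parameters with $Q^k2^r\le s$, so that every candidate has at most $s$ leaves. We choose $k$, $r$, and $n$ at the end.

\medskip\noindent\emph{Step 1: the noise.}
In case 1, let $\gamma=1/4$ and $Z=\emptyset$. In cases 2 and 3, we choose a number $\alpha'>\alpha$ and a finitely supported distribution $\pi$ on $(0,1]$, whose mean we denote by $\bar p$.

In case 3, let $\alpha'=\lambda_{R,w}$ and let $\pi$ be concentrated on a maximizer in the definition of $\lambda_{R,w}$.

In case 2, the rules form a compact polytope. Since $\alpha<\rho_{R,w}$, the open sets $\{\phi:g_\phi(p)>\alpha p\}$, $p\in(0,1]$, cover it, and so finitely many of them do. As $g_\phi(p)$ is linear in $\phi$, the minimax theorem gives a distribution $\pi'$ on these values of $p$ and a number $\alpha'>\alpha$ such that $\E_{\pi'}[g_\phi(p)/p]\ge\alpha'$ for every rule. Let $\pi(p)$ be proportional to $\pi'(p)/p$. Then $\E_\pi g_\phi(p)\ge\alpha'\bar p$ for every rule.

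In both cases $\alpha'\bar p\le1$. Let $\nu$ be the mixture of the $\nu_p$ with weights $\pi$. By Lemma \ref{lem:small}, a tree that has at most $B$ leaves and fits $X$ flips an example from $\nu$ with probability at least $(1-2\gamma)\alpha'\bar p$. Fix $\gamma\le1/4$, depending only on $w,R,\alpha$, so small that
\begin{equation}\label{eq:gap}
\theta:=\alpha(\bar p+\gamma)<(1-\gamma)^2\bigl((1-2\gamma)\alpha'\bar p-\gamma\bigr).
\end{equation}
In particular, $\theta<1$.

The set of examples flipped by a tree depends only on its splits and on whether each prediction is near $0$, near $1$, or neither. Trees with at most $s^{R+1}$ leaves therefore define $d_0^{O(s^{R+1})}$ such sets. By Hoeffding's inequality and a union bound, there is a multiset $Z$ of $O(s^{R+1}\log d_0/\gamma^2)$ examples in which each of these sets has frequency within $\gamma$ of its probability under $\nu$. Note that $B\le s^{R+1}$ and that a flipped example has loss at least $(1-\gamma)^2$. By \eqref{eq:gap}, we obtain:
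\begin{enumerate}
\item[(i)] every candidate has loss at most $\theta|Z|/\alpha$ on $Z$;
\item[(ii)] every tree that has at most $B$ leaves and fits $X$ has loss more than $\theta|Z|$ on $Z$.
\end{enumerate}
Both statements also hold in case 1, with $\theta=0$, because Lemma \ref{lem:small} shows that no tree as in (ii) exists.

\medskip\noindent\emph{Step 2: the protocol.}
There are $w+1$ players, holding sets $A_1,\ldots,A_{w+1}\subseteq[n]^k$. They all know $X$ and $Z$. Let $X_j$ be the set of examples in $X$ that are classified correctly by every $f_c$ with $c\in A_j$. Player $j$ feeds the algorithm $\mu=\lfloor|Z|/\gamma^2\rfloor+1$ copies of each example in $X_j$. The last player also feeds it $Z$.

The players simulate the $P$ passes by writing the memory state on the blackboard after each part of the stream. From the final state, they all learn the output $T$. They answer ``intersecting'' exactly when $T$ has at most $B$ leaves, has loss at most $\theta|Z|$ on $Z$, and fits every $X_j$. This check takes one more bit per player.

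Suppose that the sets share an element $c$. Then $f_c$ is correct on every $X_j$, so $\opt\le\theta|Z|/\alpha$ by (i). In case 1 this means $\opt=0$. An $\alpha$-approximation has total loss at most $\theta|Z|<\mu\gamma^2$, so it fits every $X_j$. Hence the answer is correct whenever the algorithm outputs an $\alpha$-approximation with at most $B$ leaves.

Suppose instead that the sets are pairwise disjoint. An example of $X$ is misclassified by at most $w$ candidates, so it is omitted by at most $w$ players. Hence $X_1\cup\cdots\cup X_{w+1}=X$, and by (ii) the answer is always correct.

The protocol communicates $O(wPS)$ bits. By Theorem \ref{thm:disj}, an algorithm that outputs an $\alpha$-approximation with at most $B$ leaves with probability $2/3$ must have
\begin{equation}\label{eq:comm}
PS=\Omega(n^k/w^2).
\end{equation}

\medskip\noindent\emph{Step 3: the parameters.}
From here on, constants may depend on $w,R,\alpha,\eta$. Let $k=\lceil2/\eta\rceil$, and let $r$ be the largest integer with $Q^k2^r\le s$. Since $Q=\Theta(r^2)$, we have $2^r=\Omega(s/(\log s)^{2k})$. So $B\ge s^{R+1}/(\log s)^C$ if $C$ is large and $s\ge C$.

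We have $Q^{kw}\le s^w$ and $4^D\le s^{2R+2}$. For $n\le m$, the length of the stream is therefore at most
\[
(w+1)\mu|X|+|Z|\le n^{kw}(s\log m)^{C_1}
\]
for a constant $C_1$. Let $n$ be the largest integer for which the right side is at most $m$. If $C$ is large, then $m\ge s^C$ and $s\ge C$ ensure that $n\ge1$. Hence $n^k\ge2^{-k}m^{1/w}/(s\log m)^{C_1}$. Moreover, $n\le m^{\eta/2}$, so $d_0\le(n+1)s\le m^\eta\le d$. The theorem follows from \eqref{eq:comm}.
\end{proof}

We now combine the upper and lower bounds.

\begin{proof}[Proof of Theorem \ref{thm:law}]
We have $1/(w+1)<\beta<1/w$, so the algorithms of Theorem \ref{thm:upper} are $\beta$-bounded.

Conversely, whenever a case of Theorem \ref{thm:lower} applies to $R$ and $\alpha$, we claim that $\kappa(\beta,\alpha)\ge R+1$. Suppose that a $\beta$-bounded algorithm outputs $O(s^\kappa)$ leaves with $\kappa<R+1$. Choose $\eta>0$ so small that, for constant $s$ and $d=\lceil m^\eta\rceil$ binary attributes, it has $PS\le m^{1/w-\Omega(1)}$. Then fix $s\ge C$ so large that its output has at most $s^{R+1}/(\log s)^C$ leaves. Letting $m$ grow contradicts Theorem \ref{thm:lower}.

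For part (1), let $R^\star$ be the stated minimum, which is finite by \eqref{eq:chain}. Theorem \ref{thm:upper} (1) gives $\kappa(\beta,\alpha)\le R^\star$. Case 1 or case 2 of Theorem \ref{thm:lower} applies to $R=R^\star-1$ and gives equality.

For part (2), case 1 gives $\kappa(\beta,\alpha)\ge2w+1$ for every $\alpha$. If $R>w(1+1/\epsilon)$, then $R/(R-w)<1+\epsilon$. So Theorem \ref{thm:upper} and \eqref{eq:chain} give
\[
\kappa(\beta,1+\epsilon)\le\max\{2w,\lfloor w(1+1/\epsilon)\rfloor\}+1.
\]
This settles all $\epsilon\ge1$.

For $\epsilon<1$, fix any $\zeta$ with $2<\zeta<1+1/\epsilon$, and let $R=\lfloor\zeta w\rfloor$. Choose $\delta$ with $\epsilon/(1+\epsilon)<\delta<1/\zeta$. As $w\to\infty$, the Chernoff bound gives $\prob{\Bin(R,\delta)\le w}\to1$. Taking $p=1-\delta$, we get
\[
\rho_{R,w}\ge\lambda_{R,w}\ge\frac{1-o(1)}{1-\delta}>1+\epsilon
\]
for all large $w$. Hence $\kappa(\beta,1+\epsilon)>\zeta w$ for both problems. The claim follows because $\zeta$ is arbitrary and $w=(1+o(1))/\beta$.
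\end{proof}

\appendix
\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Theorem \ref{thm:extra} (1)]
In case 1, Steps 1 and 2 of the proof of Theorem \ref{thm:lower} hold for every $w$, with an absolute constant in \eqref{eq:comm}. Apply them with $R=2w$, $\gamma=1/4$, and
\[
k=\lceil2a\rceil+2,\qquad n=s,\qquad r=\lfloor\tfrac12\log_2s\rfloor,\qquad w=\lfloor s^{1/(8k)}\rfloor.
\]
Then $Q=O(w^2\log^2s)$, so $Q^k\le\sqrt s$ for large $s$. Hence $Q^k2^r\le s$ and $d_0\le s^2$.

The stream has length at most $(w+1)|X|\le m:=s^{C_2kw}$, for an absolute integer constant $C_2$. Also $B=s^{\Omega(w)}$. For a small enough $c=c(a)>0$ and all large $s$, we thus have $B\ge m^c$ and $2^{s^c}\le m\le2^s$. By \eqref{eq:comm}, finding an error-free tree with at most $B$ leaves requires $PS=\Omega(s^k/w^2)$, which exceeds $s^{2a}$.

For the forest, run the algorithm of Theorem \ref{thm:upper} (1) with $\epsilon=1/2$ and with $w'=\lceil\log_2m\rceil$ and $2w'+1$ in place of $w$ and $R$. Its passes and space are $\poly(s,d,\log m)=\poly(s)$. The only rule is majority, so it returns a majority vote of $2w'+1$ trees with at most $s$ leaves. This vote is error-free because $\opt=0$.
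\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extra} (2)]
We reduce from pointer chasing. Alice and Bob hold $f_A,f_B:[n]\to[n]$, where $n$ is even. Let $z_0=1$, and let $z_j=f_A(z_{j-1})$ for odd $j$ and $z_j=f_B(z_{j-1})$ for even $j$. For fixed $d$, a randomized protocol with $d$ messages, in which Bob speaks first and the last message announces the parity of $z_d$ with error at most $1/3$, needs $\Omega(n)$ bits \cite{NW93,Yeh20}.

Let $d=2P+2$, and let $n$ be the largest even integer with $2n^{P+1}\le m$. Consider the points $v\in[n]^d$ with $v_d$ odd, and put $v_0=1$. Alice inserts, with label $0$, those that satisfy $v_j=f_A(v_{j-1})$ for all odd $j$. Bob inserts, with label $1$, those that satisfy $v_j=f_B(v_{j-1})$ for all even $j$. Each inserts at most $n^{P+1}$ points.

If $z_d$ is odd, then $(z_1,\ldots,z_d)$ appears with both labels, and no classifier is error-free. If $z_d$ is even, then every inserted point $v$ has a first index $j$ with $v_j\ne z_j$. The point belongs to Bob if $j$ is odd and to Alice if $j$ is even. Each test $v_j=z_j$ takes two splits, so a tree with $2d+1=s$ leaves is error-free.

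The players simulate $P$ passes with $2P-1$ messages. Bob then sends the final state and reports whether the classifier errs on his points. Alice checks her own points and announces the answer. With an empty first message from Bob, this is a protocol with $d$ messages and $O(PS)$ bits. Hence $S=\Omega(n)=\Omega(m^{1/(P+1)})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ang90} D. Angluin. Negative results for equivalence queries. \emph{Machine Learning}, 1990.
\bibitem{Ass24} S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. In \emph{SOSA}, 2024.
\bibitem{AKZ19} S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019.
\bibitem{BBFM12} M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. In \emph{COLT}, 2012.
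\bibitem{BFOS84} L. Breiman, J. Friedman, R. Olshen, and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{CBC16} S.-T. Chen, M.-F. Balcan, and D. H. Chau. Communication efficient distributed agnostic boosting. In \emph{AISTATS}, 2016.
\bibitem{CPP22} X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. In \emph{FOCS}, 2022.
\bibitem{Cla95} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 1995.
\bibitem{DPSV12} H. Daum\'e III, J. M. Phillips, A. Saha, and S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. In \emph{ALT}, 2012.
\bibitem{DH00} P. Domingos and G. Hulten. Mining high-speed data streams. In \emph{KDD}, 2000.
\bibitem{FMM22} Y. Filmus, I. Mehalel, and S. Moran. A resilient distributed boosting algorithm. In \emph{ICML}, 2022.
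\bibitem{Gro09} A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. In \emph{STACS}, 2009.
\bibitem{Jay09} T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In \emph{APPROX-RANDOM}, 2009.
\bibitem{JSNF21} I. Jubran, E. E. Sanches Shayda, I. Newman, and D. Feldman. Coresets for decision trees of signals. In \emph{NeurIPS}, 2021.
\bibitem{KLMY19} D. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. In \emph{COLT}, 2019.
\bibitem{KST23} C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In \emph{SODA}, 2023.
\bibitem{LR96} V. Lav\'in and V. Raghavan. Decision trees have approximate fingerprints. Research report, Universitat Polit\`ecnica de Catalunya, 1996.
\bibitem{NW93} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 1993.
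\bibitem{PTV} H. Pham, H. Ta, and H. T. Vu. Constructing decision trees from data streams. In \emph{ISIT}, 2025. arXiv:2403.19867.
\bibitem{Sch90} R. E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 1990.
\bibitem{TV26} H. Ta and H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.
\bibitem{Yeh20} A. Yehudayoff. Pointer chasing via triangular discrimination. \emph{Combinatorics, Probability and Computing}, 2020.
\end{thebibliography}

\end{document}
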